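# Lower Bounds for Computing Upper Probabilities under Epistemic Independence of Events

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study upper probabilities determined by rational linear assessments and $r$ judgements of epistemic irrelevance among events, on a finite space where conditioning events have positive lower probability. Their algebraic degree is $r^{\Theta(r)}$ in the worst case, against $2^{O(r)}$ under strong independence. Hence an exact multilinear program with rational coefficients may need $\Omega(r\log r)$ products, however many linear constraints it has. Walley's iterative algorithm converges on every consistent model, but on models of size polynomial in $r$ its worst-case number of passes for error $\delta\le 1/2$ is $(1/\delta)^{r^{\Theta(r)}}$. Finally, distinguishing an upper probability near 0 from one near 1 is NP-hard and PosSLP-hard, even when all atoms are listed in the input. The lower bounds use joint assessments, but only unconditional judgements of independence.

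*Key words:* Credal sets, epistemic independence, natural extension, multilinear programming, algebraic degree, rate of convergence

## 1 Introduction

Two events are epistemically independent when learning about either one leaves the probability interval of the other unchanged [15,16]. Judgements of this kind look mild from a geometric point of view. Each adds a few linear constraints to a polytope of probability measures. However, the coefficients of these constraints are lower and upper probabilities of the very polytope being defined. How much does this circularity cost?

De Campos and Cozman [6] describe two methods for handling $r$ judgements of irrelevance. The first is a multilinear program with $6r+1$ copies of the unknown measure and $O(r^2)$ products, whereas strong independence needs one copy and $O(r)$ products. The second is an algorithm due to Walley, which solves a sequence of linear programs. They leave open both convergence guarantees for this algorithm and the complexity of the problem.

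Our main contribution is a construction that makes an upper probability encode a root of a polynomial of degree $r^{\Omega(r)}$. For consistent models with rational assessments and positive conditioning events, we obtain three results.

- The worst-case algebraic degree of an upper probability is $r^{\Theta(r)}$. So no exact formulation with rational coefficients can reduce the $O(r^2)$ products to $o(r\log r)$. By this count, epistemic independence is strictly harder than strong independence, with no complexity-theoretic assumption.
- On models of size polynomial in $r$, Walley's algorithm needs $(1/\delta)^{r^{\Theta(r)}}$ passes in the worst case to reach error $\delta\le1/2$. In a model with nine binary variables, it reports more than $0.99$ for $2^{6561}$ passes, although the answer is $1/950$.
- Approximation within any fixed error below $1/2$ is NP-hard and PosSLP-hard, even if the sample space is listed atom by atom.

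Section 2 gives definitions, states the upper bounds (proved in Appendix A), and discusses earlier work. Section 3 contains the construction. Sections 4, 5 and 6 derive the three results in turn, and Section 7 says what remains open.

## 2 Credal sets, judgements and Walley's algorithm

Let $\Omega$ have $N$ atoms. An *assessment* is a weak linear inequality on a probability measure $P$, with rational coefficients. As in [6], this covers bounds on conditional probabilities and on expectations. Finitely many assessments define a polytope $Q$.

**Definition 1** *A set of measures satisfies $EIR(A,B|C)$ when the three quantities $P(B|H)$, for $H\in\{A\cap C,\,A^c\cap C,\,C\}$, have the same infimum and the same supremum over the set. Independence, $EIN(A,B|C)$, stands for the two judgements $EIR(A,B|C)$ and $EIR(B,A|C)$. We omit $C$ when $C=\Omega$.*

A *model* consists of assessments, judgements $EIR(A_j,B_j|C_j)$ for $j=1,\dots,r$, and a query $P(D|G)$. Write $\mathcal H_j$ for the three conditioning events of judgement $j$. We always assume that these events and $G$ have positive probability throughout $Q$. The *size* $L$ of a model is its length in bits when all events and assessments are listed atom by atom.

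A model is *consistent* if some nonempty subset of $Q$ satisfies the judgements. The largest such subset is the *natural extension* $K$, and $\overline P(D|G)$ is the supremum of $P(D|G)$ over $K$.

For $\theta=(\nu,\mu)\in[0,1]^{2r}$, put
$$K(\theta)=\{P\in Q:\ \nu_j\le P(B_j|H)\le\mu_j\ \text{ for all } j \text{ and all } H\in\mathcal H_j\}.$$
Walley's algorithm [6, Figure A.1] starts from $\nu^0=0$ and $\mu^0=1$. In pass $k=0,1,\dots$ it forms $K_k=K(\theta^k)$ and computes
$$\nu_j^{k+1}=\max_{H\in\mathcal H_j}\min_{P\in K_k}P(B_j|H),\qquad \mu_j^{k+1}=\min_{H\in\mathcal H_j}\max_{P\in K_k}P(B_j|H).\tag{1}$$
It stops if $K_k$ satisfies the judgements, in which case further passes would leave $K_k$ unchanged. Its current answer is $\overline P_k(D|G)=\max_{P\in K_k}P(D|G)$. Convergence without a rate follows from a routine compactness argument.

**Lemma 2** *In a consistent model, the sets $K_k$ decrease and the bounds $\theta^k$ converge monotonically to some $\theta^\infty$. The natural extension is $K=\bigcap_kK_k=K(\theta^\infty)$, and each $P(B_j|H)$ has minimum $\nu_j^\infty$ and maximum $\mu_j^\infty$ on $K$.*

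**PROOF.** If a nonempty $K'\subseteq K_k$ satisfies the judgements, then $K'\subseteq K_{k+1}$ by (1). As $K_0=Q$, every $K_k$ contains every such subset of $Q$, and so is nonempty. For $H\in\mathcal H_j$ we have
$$\mu_j^{k+1}\le\max_{P\in K_k}P(B_j|H)\le\mu_j^k,$$
and similarly for minima. Thus the compact sets $K_k$ are nested, with intersection $K(\theta^\infty)$. Extrema of a continuous function over them converge to its extrema over the intersection. For $P(B_j|H)$ the limits are $\nu_j^\infty$ and $\mu_j^\infty$ for all three $H$, so the intersection satisfies the judgements. $\square$

For quantitative bounds we use the following case of quantifier elimination.

**Theorem 3** ([3, Theorem 14.16]) *Let $Z\subseteq\mathbb R^{n+1}$, $n\ge1$, be defined by a Boolean combination of sign conditions on integer polynomials of degree at most $d\ge2$, with coefficients of at most $\beta$ bits. The projection of $Z$ on the last coordinate has such a description with degrees $d^{O(n)}$ and coefficients of $\beta d^{O(n)}$ bits. These bounds do not depend on the number of polynomials.*

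In particular, a boundary point of the projection is algebraic of degree $d^{O(n)}$. If it is nonzero, Cauchy's root bound shows that its absolute value is at least $2^{-\beta d^{O(n)}}$. Appendix A uses these facts to prove the next theorem.

**Theorem 4** *There is a constant $c$ such that every consistent model of size $L$ with $r\ge2$ judgements satisfies:*

*(a) $\overline P(D|G)$ is algebraic over $\mathbb Q$, of degree at most $r^{cr}$;*

*(b) for $0<\delta\le1/2$ and $k\ge(2^L/\delta)^{r^{cr}}$, we have $0\le\overline P_k(D|G)-\overline P(D|G)\le\delta$.*

We know of no earlier lower bounds on either quantity. The closest complexity results are those of Mauá et al. [12], who prove NP-hardness for credal networks under epistemic irrelevance. There the sample space is exponentially larger than the input, and inference is a linear program of polynomial size once the atoms are listed [5].

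More is known about monotone iterations in other settings. Extreme fixed points are NP-hard to compute for integer bound propagation [4] and for maps given by Boolean circuits [8], and PosSLP-hard for positive polynomial systems [9]. Slow convergence is established in [7] and, with doubly exponential bounds for reachability games, in [11]. From [8] we take the idea of an iteration that drifts along a path until it meets a solution.

These results do not apply directly to (1). Each bound in $\theta$ occurs in only three constraints, so a measure can multiply by it only a bounded number of times. Repeated squaring then yields degree $2^{\Theta(r)}$. To go further, we let different measures in $K$ use the same judgements for different computations.

## 3 Encoding a polynomial with judgements of independence

Take $m\ge8$ *registers*, numbered $0,\dots,m-1$, and put
$$\eta=\frac1{10^4m},\qquad\varepsilon=\eta^2,\qquad\rho=200\eta=\frac1{50m}.$$
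Register $i$ will hold a polynomial $w_i(t)$. For $p=\sum_kp_kt^k$, let $\|p\|=\sum_k|p_k|2^k$. This norm is submultiplicative. It also gives $|p|\le\|p\|$ on $[0,2]$ and $|p'|\le\|p\|/2$ on $[0,1]$.

Call an affine form *small* if its coefficients, including the constant, are rational and their absolute values sum to at most 1. A *rule* consists of an ordering of the registers and of small forms $\ell_0,\dots,\ell_{m-1},g$ in the variables $t$ and $o=(o_0,\dots,o_{m-1})$. The form $\ell_i$ may involve $o_{i'}$ only if $i'$ precedes $i$. The rule is run by setting
$$o_i=w_i\,\ell_i(t,o)$$
in the given order, and its *result* is the polynomial $g(t,o)$. Thus a rule multiplies by each register at most once. When we describe a rule, registers that are not mentioned have $\ell_i=0$.

**Definition 5** *A scheme assigns to each register $j$ a polynomial $w_j$ and a rule, with forms $\ell_{j,i}$ and $g_j$, such that:*

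*(i) for $j\ge1$, $\|w_j\|\le1$ and $w_j$ is $\varepsilon$ times the result of rule $j$;*

*(ii) $w_0=0$, and the result $f$ of rule 0 satisfies $f(0)=0$ and $f\ge0$ on $[0,2]$.*

The rules may refer to one another cyclically. By induction along a rule, every polynomial that it computes has norm at most 2. Hence $\|w_j\|\le2\varepsilon$, and $0\le f(t)\le t$ on $[0,1]$.

Each register $i$ receives four indices $\pi=(i,\sigma,\tau)$, where $\sigma,\tau\in\{-1,1\}$. Write $\pi_0=(0,1,1)$ and $\gamma_\pi(t)=t+\sigma w_i(t)$. Then
$$|\gamma_\pi(t)-t|\le2\varepsilon\ \text{ on }[0,2],\qquad\gamma_\pi'\ge\tfrac12\ \text{ on }[0,1].\tag{2}$$

We now build a model from the rules. Let $h$ be least with $(4^h-1)/3\ge4m$, and take $\Omega=\mathbb F_4^h\times\{0,1\}$, so that $N\le96m$. The $\pm1$-valued characters of the additive group $\mathbb F_4^h$ form a group isomorphic to $\mathbb F_4^h$. The one-dimensional $\mathbb F_4$-subspaces therefore split the nonconstant characters into $(4^h-1)/3$ triples $\{X,Y,XY\}$. Give each index $\pi$ its own triple, and let $A_\pi=\{X_\pi=1\}$ and $B_\pi=\{Y_\pi=1\}$.

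The judgements are $EIN(A_\pi,B_\pi)$ for all $\pi$, so $r=8m$. The query is $P(D)$, where $D$ is the event that the last coordinate is 1.

Define the *coordinates* of a measure by
$$\eta x_\pi=E[X_\pi],\qquad\eta y_\pi=E[Y_\pi],\qquad\eta u_\pi=E[(1+X_\pi)Y_\pi].$$
Dropping the subscript, the expectations of $Y/\eta$ given $\Omega$, $A$, $A^c$ and those of $X/\eta$ given $\Omega$, $B$, $B^c$ are
$$y,\quad\frac u{1+\eta x},\quad\frac{2y-u}{1-\eta x}\qquad\text{and}\qquad x,\quad\frac{x+u-y}{1+\eta y},\quad\frac{x-u+y}{1-\eta y}.\tag{3}$$
We call these the *$Y$-values* and the *$X$-values* of $\pi$. The map $v\mapsto(1+\eta v)/2$ turns them into the conditional probabilities of Definition 1.

To see where the assessments come from, suppose that the $Y$-values of each $\pi$ have upper bound $\gamma_\pi(t)$. Then $u_\pi\le(t+\sigma w_i)(1+\eta x_\pi)$. If these inequalities are tight and $x_{i\sigma\tau}=\tau\xi_i$, we can recover both $t$ and the product $w_i\xi_i$ linearly from $u$, because
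$$\sum_{\sigma,\tau}(t+\sigma w)(1+\eta\tau\xi)=4t,\qquad\sum_{\sigma,\tau}\sigma\tau(t+\sigma w)(1+\eta\tau\xi)=4\eta w\xi.\tag{4}$$
Accordingly, define
$$T=\frac1{4m}\sum_\pi u_\pi,\qquad O_i=\frac1{4\eta}\sum_{\sigma,\tau}\sigma\tau\,u_{i\sigma\tau},\qquad e_j=\max_{i,\sigma,\tau}\bigl|x_{i\sigma\tau}-\tau\ell_{j,i}(T,O)\bigr|.$$
The number $e_j$ measures how far a measure is from following rule $j$. Put $\sigma_j=\sigma$ for $j\ge1$ and $\sigma_0=-1$. The assessments, for all indices and all atoms $\omega$, are
$$|x_\pi|,|y_\pi|,|u_\pi|\le3,\qquad T\le1,\qquad P(\omega)\ge\eta/N,\tag{5}$$
$$y_{j\sigma\tau}\le T+\sigma_j\varepsilon\,g_j(T,O)-4\eta e_j,\tag{6}$$
$$P(D)=\rho+(1-2\rho)y_{\pi_0}.\tag{7}$$
Expanding the maxima gives $O(m^2)$ linear inequalities. They can be written down in polynomial time from the rules alone.

Any numbers $x_\pi,y_\pi,u_\pi\in[-3,3]$ with $T\le1$ and $y_{\pi_0}\in[-100\eta,1]$ that satisfy (6) are the coordinates of a measure in $Q$. To obtain it, give $\mathbb F_4^h$ the density
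$$1+\eta\sum_\pi\bigl(x_\pi X_\pi+y_\pi Y_\pi+(u_\pi-y_\pi)X_\pi Y_\pi\bigr)\ \ge\ 1-48m\eta\ \ge\ \tfrac12$$
with respect to the uniform measure. Orthogonality of characters gives the required coordinates. Make $D$ stochastically independent of this factor, with probability (7). That probability lies in $[100\eta,1-200\eta]$, so every atom has probability at least $\eta/N$.

The first lemma shows that a measure loses more than it gains by departing from a rule. Write $f_0=f$, and $f_j=0$ for $j\ge1$.

**Lemma 6** *Let $t\in[0,2]$. Suppose that the numbers $x_\pi,y_\pi,u_\pi$ satisfy (6), and that all slacks $s_\pi=\gamma_\pi(t)(1+\eta x_\pi)-u_\pi$ are nonnegative. Let $S$ be the mean slack. Then, for every $\pi=(j,\sigma,\tau)$,*
$$|T-t+S|\le3\eta e_j\qquad\text{and}\qquad y_\pi\le\gamma_\pi(t)-\varepsilon f_j(t)-\tfrac12S-\tfrac12\eta e_j.$$

**PROOF.** Fix $j$, evaluate all polynomials at $t$, and put $\xi_i=\ell_{j,i}(T,O)$. Since $|\gamma_\pi(t)|\le3$, every index satisfies
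$$\bigl|u_{i\sigma\tau}+s_{i\sigma\tau}-(t+\sigma w_i)(1+\eta\tau\xi_i)\bigr|\le3\eta e_j.$$
The first identity in (4) gives the first claim. As the slacks sum to $4mS$, the second identity gives
$$|O_i-w_i\xi_i|\le\Delta,\qquad\text{where }\Delta=3e_j+mS/\eta.$$
Note also that $|T-t|\le\Delta$.

Let $o$ be obtained by running rule $j$ exactly. We claim that $|O_i-o_i|\le2\Delta$ for all $i$. If this holds for the registers before $i$, then $|\xi_i-\ell_{j,i}(t,o)|\le2\Delta$, because the form is small. Hence $|O_i-o_i|\le\Delta+2\Delta|w_i|\le2\Delta$, as claimed. It follows that
$$\varepsilon\,|g_j(T,O)-g_j(t,o)|\le2\varepsilon\Delta=6\eta^2e_j+2m\eta S\le\tfrac12\eta e_j+\tfrac12S.$$
Insert this bound and $T\le t-S+3\eta e_j$ into (6). The second claim follows, since $t+\sigma_j\varepsilon g_j(t,o)=\gamma_\pi(t)-\varepsilon f_j(t)$ by Definition 5. $\square$

The second lemma supplies measures that attain, or nearly attain, all the bounds.

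**Lemma 7** *For each $t\in[0,1]$ there is a finite set $\mathcal F(t)\subseteq Q$ such that, for every $\pi$:*

*(a) throughout $\mathcal F(t)$, the $X$-values of $\pi$ lie in $[-3,3]$ and its $Y$-values lie in $[-100\eta,\gamma_\pi(t)]$;*

*(b) at one member all three $X$-values equal $3$, at another they all equal $-3$, and at both members all three $Y$-values equal $-100\eta$;*

*(c) at some member all three $Y$-values are at least $\gamma_\pi(t)-3\varepsilon f(t)$.*

**PROOF.** We specify two kinds of measures by their coordinates.

First, for each $j$, run rule $j$ at $t$ to obtain $o$. Set $x_{i\sigma\tau}=\tau\ell_{j,i}(t,o)$ and $u_\pi=\gamma_\pi(t)(1+\eta x_\pi)$, and define every $y_\pi$ by equality in (6). By (4), we have $T=t$, $O=o$ and $e_j=0$. The $x_\pi$, and all small forms evaluated at $(t,o)$, lie in $[-2,2]$. So $e_{j'}\le4$ for every $j'$, and $y_\pi\ge t-2\varepsilon-16\eta$.

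Put $\zeta_\pi=\gamma_\pi(t)-y_\pi$. Lemma 6 gives $\zeta_\pi\ge0$, and (2) gives $\zeta_\pi\le17\eta$. The coordinates therefore come from a measure in $Q$. By (3), the $Y$-values are
$$\gamma_\pi(t)-\zeta_\pi,\qquad\gamma_\pi(t),\qquad\gamma_\pi(t)-\frac{2\zeta_\pi}{1-\eta x_\pi}.$$
All three are at least $\gamma_\pi(t)-3\zeta_\pi\ge-100\eta$. Also $|u_\pi-y_\pi|\le21\eta$, so the $X$-values have absolute value at most $(2+21\eta)/(1-2\eta)<3$. This proves (a) for these measures. The indices of register $j$ have $\zeta_\pi=\varepsilon f_j(t)$, which proves (c).

Second, for each register $i$ and each choice of sign, set
$$(x_\pi,y_\pi,u_\pi)=\begin{cases}\bigl(\pm3,\,-100\eta,\,-100\eta(1\pm3\eta)\bigr)&\text{for the four indices of register }i,\\(0,\,-40\eta,\,-\eta)&\text{for all other indices.}\end{cases}$$
Here $O=0$, and $-14\eta\le T\le0$ because $m\ge8$. Every $e_j$ is at most 4. The right side of (6) is thus at least $-31\eta$, so these coordinates also come from a measure in $Q$.

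For register $i$, (3) gives the values required in (b). For other registers, the $Y$-values are $-40\eta$, $-\eta$ and $-79\eta$, and the $X$-values have absolute value at most $40\eta$. Since $\gamma_\pi(t)\ge-\eta$, (a) holds. $\square$

**Theorem 8** *The model built from a scheme is consistent. If $t^*$ is the largest root of $f$ in $[0,1]$, then*
$$\overline P(D)=\rho+(1-2\rho)t^*.$$
*Moreover, if $t_0=1$ and $t_{k+1}=t_k-6\varepsilon f(t_k)$, then for every $k\ge0$,*
$$\overline P_k(D)\ge\rho+(1-2\rho)t_{k+1}.$$

**PROOF.** As $f(t^*)=0$, Lemma 7 shows that $\mathcal F(t^*)$ satisfies all judgements. So the model is consistent and $\mathcal F(t^*)\subseteq K$. Writing $\overline y_\pi=\max_Ky_\pi$, we get $\overline y_{\pi_0}\ge t^*$.

For the reverse inequality, (5) gives $|O_i|\le3/\eta$, and then (6) gives $\overline y_\pi\le1+3\eta<\gamma_\pi(2)$. So there is a least $t\in[0,2]$ with $\overline y_\pi\le\gamma_\pi(t)$ for all $\pi$. Since $\gamma_{\pi_0}(t)=t$, it suffices to prove $t\le t^*$. We may assume $t>0$, in which case $\overline y_\pi=\gamma_\pi(t)$ for some $\pi$.

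By irrelevance, the second $Y$-value of every index $\pi'$ has maximum $\overline y_{\pi'}\le\gamma_{\pi'}(t)$ on $K$. Hence Lemma 6 applies to every measure in $K$. At a measure attaining $\overline y_\pi$, it forces $S=0$. The second $Y$-value of $\pi_0$ then equals $t$, so $\overline y_{\pi_0}=t$. At a measure attaining $\overline y_{\pi_0}$, Lemma 6 now forces $f(t)=S=e_0=0$, and therefore $t=T\le1$. Thus $t\le t^*$, and (7) gives the first claim.

As $0\le f(t)\le t$ on $[0,1]$, the sequence $t_k$ is nonincreasing and stays in $[0,1]$. We show by induction that $\mathcal F(t_k)\subseteq K_k$. This holds for $K_0=Q$. If it holds for $k$, then by Lemma 7(b,c) the new bounds (1) admit all $X$-values in $[-3,3]$ and all $Y$-values in
$$[-100\eta,\ \gamma_\pi(t_k)-3\varepsilon f(t_k)].$$
By (2), the right endpoint is at least $\gamma_\pi(t_{k+1})$. Lemma 7(a) gives $\mathcal F(t_{k+1})\subseteq K_{k+1}$. Finally, Lemma 7(c) provides a measure in $K_k$ with $y_{\pi_0}\ge t_{k+1}$, and (7) gives the second claim. $\square$

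Call a model *plain* if it is consistent, its query is unconditional, its judgements are unconditional judgements of independence, and every atom has positive probability throughout $Q$. All the models just built are plain.

Their assessments are bounds on expectations, but bounds on conditional probabilities would also do. Rescale each assessment to $E[F_i]\ge\alpha_i$ with $0\le F_i\le1$. Split each atom $\omega$ into the intervals into which the numbers $F_i(\omega)$ cut $[0,1]$. Assess the probability of each piece given $\omega$ to be its length. Then each $E[F_i]$ is the probability of an event. Every measure in $Q$ has exactly one refinement, so $\overline P(D)$ and all $\overline P_k(D)$ are unchanged. The number of atoms becomes $O(m^3)$.

## 4 Algebraic degree: the size of multilinear programs

A rule multiplies by each register only once, so a $q$th power seems to need $q$ copies of its argument. We avoid the copies by storing sums along the lines of a finite plane. Each value can then be recovered from $q$ disjoint sets of registers. This device comes from coding theory; see [10].

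**Lemma 9** *Let $q\ge3$ be prime, let $d=q^{q^2-1}$, and let $z$ be either $t$ or $1/2$. Any $2q^2$ registers other than 0 can be given rules that use only these registers, and polynomials satisfying Definition 5(i), so that one polynomial is $\kappa z^d$. Here $0<\kappa\le\varepsilon^d$, and $\kappa$ does not depend on $z$.*

**PROOF.** Number the points of $\mathbb F_q^2$ from 1 to $q^2$. Use one register for each point $k$ and one for each of the $q^2$ nonvertical lines $\Lambda$. Their polynomials are
$$a_1=\varepsilon z,\qquad a_{k+1}=\varepsilon\Bigl(\frac{\varepsilon a_k}{2q}\Bigr)^q,\qquad b_\Lambda=\frac\varepsilon q\sum_{k\in\Lambda}a_k.$$
All have norm at most 1, and $a_{q^2}$ has the stated form.

The rule for $a_1$ has $g=z$. The rule for $b_\Lambda$ has $\ell_k=1$ for $k\in\Lambda$ and $g=\frac1q\sum_{k\in\Lambda}o_k$.

For $a_{k+1}$, let $\Lambda_1,\dots,\Lambda_q$ be the nonvertical lines through $k$, and put $v_0=1$. At stage $s=1,\dots,q$, give the form $v_{s-1}$ to the register of $\Lambda_s$ and to the registers of the points of $\Lambda_s\setminus\{k\}$. Then define the small form
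$$v_s=\frac12\Bigl(o_{\Lambda_s}-\frac\varepsilon q\sum_{k'\in\Lambda_s\setminus\{k\}}o_{k'}\Bigr).$$
The lines meet only at $k$, so no register is used twice. When the rule is run, $v_s=v_{s-1}\cdot\varepsilon a_k/(2q)$. Taking $g=v_q$ gives the result $a_{k+1}/\varepsilon$. $\square$

A *program with $M$ products* optimizes a rational linear form subject to finitely many rational linear constraints and $M$ constraints $v=v'v''$ among its variables. Every multilinear program with rational coefficients takes this form once its factors and products are named. The program of [6, Theorem 6] has at most $6r(6r+1)$ products. We bound $M$ from below through the degree, in the manner of Strassen [14]; for the use of algebraic degree in optimization, see also [2].

**Theorem 10** *There is $c>0$ such that, for all large $r$, some plain model with at most $r$ judgements, $O(r)$ atoms and size polynomial in $r$ has the following properties:*

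*(a) $\overline P(D)$ has algebraic degree at least $r^{cr}$;*

*(b) every program with optimal value $\overline P(D)$ has at least $c\,r\log r$ products.*

**PROOF.** Take $m=4q^2+3$. Apply Lemma 9 twice, to obtain $\kappa t^d$ and $\kappa2^{-d}$. Let two more registers both hold
$$w=\frac\varepsilon4\bigl(\kappa t^d-2\kappa2^{-d}\bigr).$$
Rule 0 multiplies $t$ by these two registers in turn, so $f=tw^2$. Its largest root in $[0,1]$ is $2^{1/d}/2$, and Theorem 8 gives
$$\overline P(D)=\rho+\bigl(\tfrac12-\rho\bigr)2^{1/d}.$$
This number has degree $d=q^{q^2-1}$ by Eisenstein's criterion. The model has $32q^2+24$ judgements. Choose the largest prime $q$ for which this is at most $r$. By Bertrand's postulate $q=\Theta(\sqrt r)$, which proves (a).

Now consider a program with $M$ products and a finite optimal value, and name its objective by a new variable. Fourier–Motzkin elimination removes all variables except this one and the at most $3M$ variables in products. The remaining constraints are rational and have degree at most 2. By Theorem 3, the optimal value has degree $2^{O(M)}$. Comparing with (a) proves (b). $\square$

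Under strong independence, one maximizes over the measures in $Q$ that satisfy $r$ equations
$$P(A\cap B\cap C)P(C)=P(A\cap C)P(B\cap C).$$
This takes at most $2r+1$ products, including one for a conditional query. The upper probability therefore has degree $2^{O(r)}$. For large $r$, the number in Theorem 10 cannot arise from $O(r)$ judgements of strong independence among events, on any finite space and with any rational assessments.

## 5 Convergence of Walley's algorithm

A root of high degree makes the answer complicated. A root of high multiplicity makes the iteration slow.

**Theorem 11** *Let $q\ge3$ be prime and $d=q^{q^2-1}$. There is a plain model with $r=16q^2+8$ judgements, $O(r)$ atoms and size polynomial in $r$ such that, for all $k\ge0$,*
$$\overline P_k(D)-\overline P(D)\ \ge\ 0.997\,\bigl(1+2^{-d}(k+1)\bigr)^{-1/(d-1)}.$$
*In particular, Walley's algorithm never stops, and an error of at most $\delta\le1/2$ requires $k\ge(1/\delta)^{d-1}$.*

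**PROOF.** Take $m=2q^2+1$, apply Lemma 9 with $z=t$, and let rule 0 return $f=\kappa t^d$. Then $t^*=0$. By Theorem 8, the error is at least $(1-2\rho)t_{k+1}\ge0.997\,t_{k+1}$.

With $a=6\varepsilon\kappa$, the recursion reads $t_{k+1}=t_k(1-at_k^{d-1})$, and $2da\le12d\varepsilon^{d+1}\le2^{-d}$. Bernoulli's inequality gives
$$t_{k+1}^{1-d}\le\frac{t_k^{1-d}}{1-da\,t_k^{d-1}}\le t_k^{1-d}+2da\le t_k^{1-d}+2^{-d}.$$
Summing from $t_0=1$ proves the bound.

If the error is at most $\delta\le1/2$, then $1+2^{-d}(k+1)\ge(0.997/\delta)^{d-1}\ge2$. Hence $k+1\ge(1.994/\delta)^{d-1}\ge2(1/\delta)^{d-1}$, which gives the last claim. $\square$

Here $d=r^{\Theta(r)}$. Now consider all consistent models with at most $r$ judgements and size at most $r^C$, where $C$ is a sufficiently large constant. For these, the factor $2^L$ in Theorem 4(b) is absorbed into the exponent. By Theorem 11 and Bertrand's postulate, the worst-case number of passes is therefore
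$$(1/\delta)^{r^{\Theta(r)}},\qquad\text{uniformly for }0<\delta\le1/2.$$

**Example 12** *Take $q=3$, so that $m=19$, $h=4$ and $d=6561$. The space has 512 atoms, that is, nine binary variables, and 76 pairs of events are judged independent. The upper probability is $1/950$, yet the error exceeds $0.99$ for every $k<2^{6561}$.*

*Stopping when the bounds barely move does not help. The 304 bounds are monotone in $[0,1]$, so one of the first $304\cdot10^{1000}$ passes changes none of them by more than $10^{-1000}$. This happens well before pass $2^{6561}$. Even with that tolerance, the algorithm would stop with an error above $0.99$.*

## 6 Computational complexity

A *circuit* here has gates $+,-,\times$ and, unless we say otherwise, only the constant 1. PosSLP is the problem of deciding whether a circuit without variables computes a positive integer [1].

**Theorem 13** *Fix $0<\delta<1/2$. For plain models whose atoms are listed in the input, distinguishing $\overline P(D)\le\delta$ from $\overline P(D)\ge1-\delta$ is NP-hard and PosSLP-hard under polynomial-time many-one reductions.*

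**PROOF.** We reduce from the following question: given a circuit $C$ with $s$ nodes, including $n\ge1$ inputs, is $C(b)>0$ for some $b\in\{-1,1\}^n$? This contains PosSLP, when $C$ ignores its inputs. It also contains the NP-complete problem Partition, when $C=1-(\sum_ic_ib_i)^2$ for integers $c_i$.

We first pass to one real variable using Chebyshev polynomials, an idea used for NP-hardness in [13]. The polynomial $C$ has degree at most $2^s$, and the absolute values of its coefficients sum to at most $2^{2^s}$. So $W=2^{2^{s+1}}$ bounds $C$ and its first partial derivatives in absolute value on $[-1,1]^n$. Fix a positive integer $a$ with $2^{-a}\le\delta/2$, and put
$$z_0=t^{2^a},\qquad z_i=4z_{i-1}^3-3z_{i-1}\quad(1\le i\le n).$$
Let $v_i$ be the result of applying $\varphi(z)=(3z-z^3)/2$ to $z_i$ a total of $s+5$ times. Both cubics map $[-1,1]$ into itself. The polynomial
$$p(t)=C(v_1,\dots,v_n)-\tfrac12-W\sum_{i=1}^n(1-v_i^2)$$
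has a circuit of polynomial size with constants 1 and $1/2$.

Suppose the answer is no. For $t\in[0,1]$, compare $v$ with a nearest vertex of the cube. This gives $C(v)\le W\sum_i(1-|v_i|)\le W\sum_i(1-v_i^2)$. Hence $p$ has no root in $[0,1]$.

Suppose instead that $C(b)\ge1$. The map $4z^3-3z$ sends each of $[1/2,1]$ and $[-1,-1/2]$ onto $[-1,1]$. Working backwards, we find $z_0\in[1/2,1]$ with $b_iz_i\ge1/2$ for all $i$. The function $\varphi$ is odd, and on $[0,1]$ it satisfies
$$\tfrac32\bigl(1-\varphi(z)\bigr)=\tfrac34(1-z)^2(2+z)\le\bigl(\tfrac32(1-z)\bigr)^2.$$
Thus $|v_i-b_i|\le(3/4)^{2^{s+5}}\le W^{-4}$, and $p\ge\frac12-3nW^{-3}>0$ at this point. At $z_0=\sqrt3/2$ we have $v=0$ and $p<0$. So $p$ has a root $t\in[0,1]$ with $t^{2^a}\ge1/2$, which implies $t\ge1-\delta/2$.

It remains to build a scheme. Represent each node of the circuit for $p$ as a quotient $U/V$, where $V$ is a positive constant. An input $z\in\{t,1,1/2\}$ is represented by $(U,V)=(\varepsilon z,\varepsilon)$. Sums or differences, and products, are represented by
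$$\Bigl(\tfrac\varepsilon2(U_1V_2\pm U_2V_1),\ \tfrac\varepsilon2V_1V_2\Bigr)\qquad\text{and}\qquad(\varepsilon U_1U_2,\ \varepsilon V_1V_2).$$
All norms are at most 1. Store each $U$ and each $V$ in two registers. Read the first operand from the first copies and the second operand from the second copies. Each formula then uses every register at most once, so it is $\varepsilon$ times the result of a rule.

Let rule 0 return $f=tU^2$, where $U$ belongs to the output node. The roots of $f$ are 0 and those of $p$. The rules do not depend on $\varepsilon$, so we may add zero registers until $m\ge8$ and $\rho\le\delta/2$. Theorem 8 gives $\overline P(D)=\rho\le\delta$ if the answer is no, and $\overline P(D)\ge1-\rho-\delta/2\ge1-\delta$ if it is yes. $\square$

## 7 Conclusion

Under epistemic independence, different bounds may be attained by different measures, and each of these measures can make its own use of all the judgements. We have shown that this raises the worst-case algebraic degree from $2^{O(r)}$ to $r^{\Theta(r)}$. The same quantity governs the convergence of Walley's algorithm. Theorem 13 shows that the problem remains hard for other algorithms too, even on small sample spaces.

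Two gaps remain. The number of products needed in an exact rational program lies between $\Omega(r\log r)$ and $O(r^2)$, and Theorem 4(a) shows that the degree argument cannot raise the lower bound. Also, when atoms are listed, the program of [6] places the question "$\overline P(D)\ge\alpha$?" in the existential theory of the reals, and we have not proved completeness for that class. Our constructions rely on assessments that link different pairs of events. They say nothing about purely marginal assessments or about credal networks.

## A Upper bounds

We prove Theorem 4 by removing the atomic probabilities before applying Theorem 3.

Call $\theta=(\nu,\mu)$ *$\lambda$-tight* if, for each $j$ and each $H\in\mathcal H_j$, the set $K(\theta)$ contains a measure with $P(B_j|H)\ge\mu_j-\lambda$ and a measure with $P(B_j|H)\le\nu_j+\lambda$. Let $Z$ be the set of $(\theta,\lambda,\alpha)\in[0,1]^{2r+2}$ such that $\theta$ is $\lambda$-tight and some measure in $K(\theta)$ has $P(D|G)\ge\alpha$. This set is compact, being a projection of a compact set.

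If $\theta$ is 0-tight, then $K(\theta)$ satisfies the judgements and so lies in $K$. By Lemma 2, $\theta^\infty$ is 0-tight and $K(\theta^\infty)=K$. This recovers the characterization in [6]:
$$\overline P(D|G)=\max\{\alpha:\ (\theta,0,\alpha)\in Z\text{ for some }\theta\}.\tag{A.1}$$

After clearing denominators, membership in $Z$ means that $6r+1$ linear systems in the atomic probabilities are feasible. In each system, only $6r+1$ rows depend on $(\theta,\lambda,\alpha)$, and they do so affinely. Each system defines a bounded polyhedron, so it is feasible exactly when it has a vertex. By Cramer's rule, this is decided by the signs of the minors of its augmented matrix.

Scale the rows to have integer coefficients. The minors are then integer polynomials of degree at most $6r+1$. The sum of the absolute coefficients of a minor is at most the product of the corresponding sums for its rows. The assessment rows together contribute $2^{O(L)}$ to this product, and each nonnegativity row contributes 1. Each of the other $O(r)$ rows contributes $O(N)$, and $L\ge rN$. So the coefficients of the minors have $O(L)$ bits.

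Part (a) now follows from (A.1) and Theorem 3, with $2r$ eliminated variables and degree $6r+1$.

For part (b), the error is nonnegative because $K\subseteq K_k$. Write $\overline P=\overline P(D|G)$. We may assume $\overline P+\delta<1$. Choose a dyadic rational $\alpha\in(\overline P,\overline P+\delta]$ with $O(\log(1/\delta))$ bits, and consider
$$I=\{\lambda:\ (\theta,\lambda,\alpha)\in Z\text{ for some }\theta\}.$$
This set is compact, and $0\notin I$ by (A.1). Substituting $\alpha$ into the minors and clearing denominators gives coefficients of $O(L+r\log(1/\delta))$ bits. By Theorem 3, every element of $I$ is at least
$$\lambda^*=(2^L/\delta)^{-r^{O(r)}}.$$

By (1), $\theta^i$ is $\lambda_i$-tight for $\lambda_i=\|\theta^{i+1}-\theta^i\|_\infty$. The $2r$ bounds move monotonically in $[0,1]$, so $\sum_i\lambda_i\le2r$. Suppose that $\overline P_k(D|G)>\overline P+\delta$. Then each $K_i$ with $i\le k$ contains a measure with $P(D|G)\ge\alpha$, so $\lambda_i\in I$. Hence $k+1\le2r/\lambda^*$, which proves (b) for a suitable constant $c$. $\square$
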